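# PARTIALLY SPARSE RECOVERY VIA $l_p$ MINIMIZATION BEYOND THE ORDER OF THE $p$-RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery via $l_p$ minimization, $0<p\le 1$, of signals in $R^N$ that have $r$ dense entries in known positions and at most $t$ other nonzero entries. The only assumption on the matrix is the restricted $p$-isometry property ($p$-RIP) of order $s$ with a fixed constant $\delta<1$. We prove that if $s\le r\le cs\log(N/s)$ and $rt\le cs^2$, then stable recovery holds for all but a fraction $Ce^{-cs}$ of the positions of the dense block, where $c$ and $C$ depend only on $p$ and $\delta$. For $N\ge Cs$, we construct matrices showing that the upper bounds on $r$ and on $rt$ are both optimal up to constants. For $p=1$, both results also hold under the classical RIP. We also show that the null space property ($p$-NSP) cannot replace the $p$-RIP.

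2020 Mathematics Subject Classification: 94A12, 60B20, 46B07.

Keywords and phrases: compressed sensing, partially sparse recovery, $l_p$ minimization, restricted isometry property, small ball probability.

## 1. Introduction

In partially sparse signal recovery (PSSR), a set $T$ of $r$ indices is given, which we call the dense block. The signal $\bar x\in R^N$ is arbitrary on $T$ and has at most $t$ significant entries elsewhere. Given $A\in R^{k\times N}$ and data $y$ with $\|A\bar x-y\|_2\le\epsilon$, one solves

$$\min\|x_{T^c}\|_p^p\quad\text{s.t.}\quad\|Ax-y\|_2\le\epsilon.\tag{1.1}$$

Recall that $A$ has the classical restricted isometry property (RIP) of order $s$ with constant $\delta$ if $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $s$-sparse $x$. For $p=1$, Vaswani and Lu [18] and Jacques [11] analyzed (1.1) under the RIP of order $r+2t$. Weighted versions were treated in [8, 9]. Bandeira et al. [1] projected out the dense columns and showed that the RIP of order $s$ passes to the projected matrix with order $s-r$. The $p$-RIP of Chartrand and Staneva [5] was adapted to PSSR by Bi et al. [2].

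Wu, Li and Cao [19] gave error bounds for (1.1) in two settings. For $r=0$ they assume the $p$-RIP. For $r>0$ they assume a partial $p$-RIP, which is a separate hypothesis for each block $T$. We ask how far their first hypothesis alone can carry their second conclusion.

If only an isometry property of order $s$ is known, the results above give nothing once $r$ exceeds a constant multiple of $s$. For the worst block this is unavoidable (Remark 3.5). For random blocks, the known results on random subdictionaries [13, 16] use the coherence and the spectral norm. The conditioning theorem of [16] requires $r\|A\|_2^2\le cN$, and an RIP matrix can have $\|A\|_2^2$ of order $N/s$. So this approach also stops when $r$ is of order $s$.

In this paper, we determine the answer for a typical block, up to constants depending on $p$ and the isometry constant. For $s\le r\le cs\log(N/s)$ and large $s$, the guaranteed sparsity is of order

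$$t\asymp s^2/r,$$

apart from rounding. For $N\ge Cs$ and $r>Cs\log(N/s)$, there is no guarantee even for $t=0$. Thus every $p$-RIP matrix accepts a random dense block whose size is comparable to the optimal number of measurements. To our knowledge, no earlier guarantee based on an isometry property alone allows $r/s$ to be unbounded.

The paper is organized as follows. Section 2 proves the recovery guarantee. Section 3 constructs the examples that show its sharpness, and separates the $p$-RIP from the $p$-NSP in this problem.

Throughout, $0<p\le1$, logarithms are natural, and

$$\nu=1-p/2,\qquad \Lambda=\log(N/s).$$

The letters $c,C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $p$ and $\delta$. We write $[N]=\{1,\dots,N\}$, $a_j$ for the columns of $A$, $A_J$ for a column submatrix, and $\mathcal N(A)$ for the null space. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $1_S$ is the indicator of $S$. For a subspace $E$, put $\operatorname{dist}(y,E)=\min_{u\in E}\|y-u\|_p$. Finally, $\sigma_t(x)_p$ is the $l_p$ distance from $x$ to the $t$-sparse vectors. Random sets of a given size are uniformly distributed.

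## 2. A $p$-RIP Condition for PSSR with a Large Dense Block

In this section, we first show that a sum of random columns is far from any fixed subspace of moderate dimension. We then pass from sums to arbitrary linear combinations and derive the error bounds.

**Definition 2.1** ($p$-RIP [5]). The constant $\delta_s$ of $A$ is the least number such that every $s$-sparse $x$ satisfies

$$(1-\delta_s)\|x\|_2^p\le\|Ax\|_p^p\le(1+\delta_s)\|x\|_2^p .$$

**Definition 2.2** ($p$-NSP relative to $T$). Let $t\ge0$. The matrix $A$ has the $p$-NSP of order $t$ relative to $T$ if

$$\|v_S\|_p<\|v_{T^c\setminus S}\|_p$$

for all $v\in\mathcal N(A)\setminus\{0\}$ and all $S\subset T^c$ with $|S|\le t$.

The case $S=\emptyset$ says that $A_T$ has full column rank. By [19, Theorem 3.2], the property holds exactly when (1.1) with $\epsilon=0$ uniquely recovers every $\bar x$ for which $\bar x_{T^c}$ is $t$-sparse.

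We use the following fact from [5, Section 3]; see also [15].

**(G)** Let $0<\delta<1$ and $k\ge C(p,\delta)s\log(eN/s)$. A $k\times N$ matrix with independent centered Gaussian entries satisfying $\mathbb E|g_{ij}|^p=1/k$ has $\delta_s\le\delta$ with probability at least $0.9$.

We also need two standard estimates. Suppose that $\delta_s\le\delta<1$ and $1\le h\le s$. Sort the entries of $v$ by decreasing modulus and cut them into groups $S_1,S_2,\dots$ of size $h$. Then $\|v_{S_{i+1}}\|_2^p\le h^{-\nu}\|v_{S_i}\|_p^p$, and summation gives

$$\|v_{S_1^c}\|_2^p\le h^{-\nu}\|v\|_p^p,\qquad\|Av_{S_1^c}\|_p^p\le2h^{-\nu}\|v\|_p^p.\tag{2.1}$$

Taking $h=s$ and applying the lower $p$-RIP bound to $v_{S_1}$, we get

$$\|v\|_2^p\le C_0\big(\|Av\|_p^p+s^{-\nu}\|v\|_p^p\big),\qquad C_0=\frac3{1-\delta}.\tag{2.2}$$

### 2.1. Sums of random columns

Let $M(Z)$ denote the essential supremum of the density of $Z$. Bobkov and Chistyakov [3, Theorem 1] proved that independent random vectors in $R^\ell$ satisfy

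$$M(Z_1+\dots+Z_m)^{-2/\ell}\ge\frac1e\sum_{i=1}^mM(Z_i)^{-2/\ell}.\tag{2.3}$$

We combine this with a $p$-stable random projection, as used in [10], to obtain an inequality of Kolmogorov–Rogozin type that does not depend on $k$.

**Lemma 2.3.** *There is $\eta=\eta(p)\in(0,1)$ with the following property. Let $n\ge1$ be an integer, let $E\subset R^k$ be a subspace of dimension at most $n$, and let $X_1,\dots,X_m$ be independent, finitely valued random vectors in $R^k$. Suppose that*

$$\mathbb P\{\operatorname{dist}(X_i-y,E)\le1\}\le\eta^n\quad\text{for all }i\text{ and }y.$$

*Then, for all $y$,*

$$\mathbb P\{\operatorname{dist}(X_1+\dots+X_m-y,E)\le\eta\sqrt m\}\le e^{-n}.\tag{2.4}$$

**Proof.** Let $\zeta$ be a symmetric $p$-stable variable, scaled so that $\mathbb P\{|\zeta|\le1\}=1/2$. Its density is bounded, so $\mathbb P\{|\zeta|\le u\}\le L_pu$ for some $L_p$ and all $u>0$. Let $\Xi$ be a $2n\times k$ matrix of independent copies of $\zeta$, independent of the $X_i$. For fixed $f$, the entries of $\Xi f$ are independent copies of $\|f\|_p\zeta$.

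First fix $\Xi$. Let $\pi$ be the quotient map onto $V=R^{2n}/\Xi E$, a space of dimension $\ell\in[n,2n]$. Put $Q=[-1,1]^{2n}$ and $K=\pi Q$, and normalize the volume on $V$ so that $K$ has volume one. Define

$$Y_i=\eta^{-1}\pi\Xi X_i,\qquad q_i=\sup_{x\in V}\mathbb P\{Y_i\in x+K\},\qquad\bar q=\frac1m\sum_iq_i .$$

Let $U_1,\dots,U_m$ be the images under $\pi$ of independent uniform points of $Q$, independent of the $X_i$. If $\Phi$ is a fiber of $\pi$ in $Q$, then $Q+\Phi\subset2Q$. The set $Q+\Phi$ projects onto a translate of $K$, and each of its fibers contains a translate of $\Phi$. By Fubini's theorem, the density of $U_i$ is therefore at most $4^n$. It vanishes outside $K$, so $M(Y_i+U_i)\le4^nq_i$. Now (2.3) and Jensen's inequality give

$$M\Big(\sum_i(Y_i+U_i)\Big)\le(e/m)^{\ell/2}4^n\bar q .$$

Chebyshev's inequality in each of the $2n$ coordinates shows that $\sum_iU_i\in\sqrt mK$ with probability at least $(2/3)^{2n}$. Hence, for all $x\in V$,

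$$\mathbb P\Big\{\sum_iY_i\in x+\sqrt mK\Big\}\le(3/2)^{2n}(2\sqrt m)^\ell(e/m)^{\ell/2}4^n\bar q\le100^n\bar q.\tag{2.5}$$

Next we average over $\Xi$. Let $X_i'$ be an independent copy of $X_i$, and put $u=X_i-X_i'$. Then $q_i^2$ is at most the probability that the set

$$\{f\in u+E:\ \|\Xi f\|_\infty\le2\eta\}\tag{2.6}$$

is nonempty. By hypothesis, $\operatorname{dist}(u,E)>1$ except with probability at most $\eta^n$. Fix such a $u$.

Almost surely $\Xi$ is injective on $E$, so (2.6) is a polytope. If it is nonempty, it has a vertex $f$, determined by $\dim E$ equations $(\Xi f)_j=\pm2\eta$. There are at most $3^{2n}$ choices of rows and signs. For each choice, $f$ depends only on the chosen rows and $\|f\|_p>1$. At least $n$ rows remain, and each satisfies its constraint independently with probability at most $2L_p\eta$. Thus

$$\mathbb Eq_i^2\le\eta^n+(18L_p\eta)^n\le\big((1+18L_p)\eta\big)^n.$$

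Finally, on the event in (2.4) there is $f\in\sum_iX_i-y+E$ with $\|f\|_p\le\eta\sqrt m$. With probability at least $4^{-n}$ over $\Xi$, we then have $\|\Xi f\|_\infty\le\eta\sqrt m$. This implies the event in (2.5) with $x=\eta^{-1}\pi\Xi y$. So the probability in (2.4) is at most

$$400^n\,\mathbb E\bar q\le400^n\big((1+18L_p)\eta\big)^{n/2},$$

which is at most $e^{-n}$ for small $\eta$. $\square$

We verify the hypothesis of Lemma 2.3 by a volume argument of the kind used in [6] to bound the number of measurements.

**Lemma 2.4.** *There is $c_1=c_1(p,\delta)\in(0,1]$ with the following property. Suppose that $\delta_s\le\delta<1$ and $\Lambda\ge10$. Let $b,d,n$ be positive integers with*

$$b\le s/2,\qquad b\le d\le s\Lambda,\qquad n\le c_1b\Lambda .$$

*Let $E\subset R^k$ be a subspace with $\dim E\le n$, and let $Z$ be a random $d$-subset of a set $\Omega\subset[N]$ with $|\Omega|\ge N/2$. Then*

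$$\mathbb P\{\operatorname{dist}(A1_Z,E)\le c_1\sqrt d\}\le e^{-n}.$$

**Proof.** Generate $Z$ by choosing $d$ disjoint random cells in $\Omega$, each of size $R=\lfloor|\Omega|/d\rfloor$, and then one random index in each cell. Note that $R\ge\lfloor e^\Lambda/(2\Lambda)\rfloor\ge4e^{\Lambda/2}$. Condition on the cells, so that the indices are independent.

Consider $b$ of the cells, and let $X$ be $b^{-1/2}$ times the sum of the columns chosen in them. We use the metric $\|u-u'\|_p^p$. If two outcomes differ in at least $b/2$ cells, the $p$-RIP shows that their values of $X$ are at distance at least $1-\delta$. Hence $X$ falls in any given set of diameter less than $1-\delta$ with probability at most

$$2^bR^{-b/2}\le e^{-b\Lambda/4}.$$

Put $\kappa=(1-\delta)/7$ and fix $y$. Consider the values of $X$ with $\operatorname{dist}(X-y,E)^p\le\kappa$. If there are any, let $X_0$ be one of them. We always have $\|X\|_p^p\le2$. So for each such value, $X-X_0$ is within $2\kappa$ of the ball $\{u\in E:\|u\|_p^p\le5\}$.

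By comparing volumes in $E$, this ball is covered by $(1+10/\kappa)^{n/p}$ balls of radius $\kappa$. The values under consideration are therefore covered by the same number of sets of diameter at most $6\kappa<1-\delta$. For small $c_1$, we get

$$\mathbb P\{\operatorname{dist}(X-y,E)^p\le\kappa\}\le(1+10/\kappa)^{n/p}e^{-b\Lambda/4}\le\eta^n .$$

Form $m=\lfloor d/b\rfloor$ disjoint groups of $b$ cells, and condition on the indices left over. Apply Lemma 2.3 to the $m$ corresponding vectors $\kappa^{-1/p}X$. Since $mb\ge d/2$, the result follows if also $c_1\le\eta\kappa^{1/p}/\sqrt2$. $\square$

### 2.2. An inequality valid for most dense blocks

Lemma 2.4 concerns coefficients equal to one. A direct net over all coefficients would cost a factor $\log(r/s)$ in the admissible size of $r$. We avoid this loss with an auxiliary sample, as in [17], and the Sauer–Shelah lemma [14]: a family of subsets of $P$ that shatters no set of size $d$, where $1\le d\le|P|$, has at most $(e|P|/d)^d$ members. Here $Z$ is shattered if each subset of $Z$ is the intersection of $Z$ with a member of the family. Shattering was combined with geometric series in the nonconvex setting by Kalton and Litvak [12].

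**Theorem 2.5.** *Suppose that $A$ satisfies $\delta_s\le\delta<1$ and that $s\le r\le cs\log(N/s)$. Then, for all but a fraction $Ce^{-cs}$ of the sets $T\subset[N]$ of size $r$, every $v\in R^N$ satisfies*

$$\|v\|_p^p\le Cr^\nu\big(\|Av\|_p^p+s^{-\nu}\|v_{T^c}\|_p^p\big),\tag{2.7}$$

*and*

$$\|v\|_2^p\le C(r/s)^\nu\big(\|Av\|_p^p+s^{-\nu}\|v_{T^c}\|_p^p\big).\tag{2.8}$$

**Proof.** Define $\omega\in(0,1)$ and $\Theta>0$ by

$$4\omega^p=c_1^p,\qquad2\Theta^{-p}=(1-2^{-p})c_1^p .$$

Let $\tau=\tau(p,\delta)\in(0,1/2]$ be a constant to be chosen in Step 4, and put

$$b=\lfloor\tau s\rfloor,\qquad h=\lfloor c_1b/10\rfloor,\qquad n=\lfloor c_1b\Lambda\rfloor .$$

For bounded $s$ the theorem is trivial after enlarging $C$. So we assume $h\ge1$, which gives $h\ge c_1\tau s/40$. The hypothesis on $r$ forces $\Lambda\ge1/c$. Taking $c\le1$ small in terms of $c_1$ and $\tau$, we have

$$\Lambda\ge10,\qquad6r\le N,\qquad12r\le n,\qquad\binom Nh\le e^{2h\Lambda}\le e^{n/4}.\tag{2.9}$$

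For $y\in R^k$, define

$$\varphi(y)=\min_{w\in R^N}\big(\|y-Aw\|_p^p+2h^{-\nu}\|w\|_p^p\big).$$

This function is subadditive, with $\varphi(\lambda y)=|\lambda|^p\varphi(y)$ and $\varphi(y)\le\|y\|_p^p$. In particular, it is continuous.

*Step 1: Regular sets.* Call $W\subset[N]$ regular if $\varphi(Az)>c_1^pd^{p/2}$ whenever $b\le d\le r$, the vector $z$ is supported in $W$, and $d$ of its entries equal one. We claim that a random set $W$ of any given size at most $3r$ is regular with probability at least $1-e^{-n/2}$.

Suppose that $z$ violates regularity and equals one on $Z\subset W$, where $|Z|=d$. Let $w$ attain the minimum in $\varphi(Az)$, and let $S$ index its $h$ largest entries in modulus. By (2.1),

$$\operatorname{dist}(A1_Z,E)\le c_1\sqrt d,\qquad E=\operatorname{span}\{a_j:j\in S\cup(W\setminus Z)\}.$$

List $W$ in random order. Fix the positions occupied by $Z$ and the set $S$, and condition on $W\setminus Z$. Then $E$ is fixed, $\dim E\le h+3r\le n$, and $Z$ is uniform in the complement of $W\setminus Z$. Lemma 2.4 and a union bound give a failure probability of at most $2^{3r}\binom Nhe^{-n}\le e^{-n/2}$.

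*Step 2: Large entries.* In Steps 2 and 3, $z$ ranges over all vectors supported in $T$ with $\varphi(Az)\le1$. Let $m_z(\theta)$ be the number of entries of $z$ in $[\theta,(1+\omega)\theta]$. If $T$ is regular, then

$$m_z(\theta)<b\quad\text{for all }z\text{ and all }\theta\ge\Theta/\sqrt b.\tag{2.10}$$

Otherwise, replace $b$ entries of $z/\theta$ lying in $[1,1+\omega]$ by one. The resulting vector $z'$ satisfies

$$\varphi(Az')\le\theta^{-p}+2\omega^pb^{p/2}\le c_1^pb^{p/2},$$

contrary to regularity.

*Step 3: Intermediate entries.* Fix an integer $d\in[b,r]$ and put $m=\lceil3d\log(2er/d)\rceil$. We claim that, except with probability at most $2^re^{-n/2}+e^{-d}$ over $T$,

$$m_z(\theta)<m\quad\text{for all }z\text{ and all }\theta\ge\Theta/\sqrt d.\tag{2.11}$$

We may assume $m\le r$. Consider pairs $(U,B)$ of disjoint sets with $|U|=r-m$ and $|B|=m$. Call such a pair bad if some vector $x$ supported in $U\cup B$ has entries in $[1,1+\omega]$ on $B$ and satisfies $\varphi(Ax)\le\Theta^{-p}d^{p/2}$. If (2.11) fails, then $T$ splits into a bad pair. Thus the failure probability is at most $\binom rm\beta$, where $\beta$ is the probability that a random pair is bad.

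Generate a random pair by choosing $U$, then a set $P\subset U^c$ of size $2r$, and then $B\subset P$. Let $\mathcal F$ be the family of $B\subset P$ for which $(U,B)$ is bad.

Suppose that $\mathcal F$ shatters a set $Z$ of size $d$. For each $Y\subset Z$, fix a vector $x^Y$ supported in $U\cup P$, with entries in $[1,1+\omega]$ on $Y$ and zero on $Z\setminus Y$, such that $\varphi(Ax^Y)\le\Theta^{-p}d^{p/2}$. Given $u\in[-1,1]^Z$, put $Y_\pm=\{j\in Z:\pm u_j>1/2\}$. The vector $x=(x^{Y_+}-x^{Y_-})/2$ then satisfies

$$\max_{j\in Z}|u_j-x_j|\le1/2,\qquad\varphi(Ax)\le2\Theta^{-p}d^{p/2}.$$

Start from $u=1_Z$ and repeat this approximation on twice the remainder. We obtain a series $\hat x=\sum_{i\ge0}2^{-i}x^{(i)}$, which converges because the $x^{(i)}$ lie in a finite set. Its sum equals one on $Z$, and

$$\varphi(A\hat x)\le\frac{2\Theta^{-p}}{1-2^{-p}}d^{p/2}=c_1^pd^{p/2}.$$

So $U\cup P$ is not regular.

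Step 1 and the Sauer–Shelah lemma now give $\beta\le e^{-n/2}+(2er/d)^d/\binom{2r}m$. Since $\binom rm\le2^{-m}\binom{2r}m$, we obtain

$$\binom rm\beta\le2^re^{-n/2}+(2er/d)^d2^{-m}\le2^re^{-n/2}+e^{-d},$$

as claimed. By (2.9), the estimates (2.10) and (2.11) hold simultaneously for all $d\in[b,r]$, except with probability at most

$$(1+r2^r)e^{-6r}+2e^{-b}\le Ce^{-cs}.$$

Fix a set $T$ for which they all hold.

*Step 4: Summation.* Let $z$ be supported in $T$ with $\varphi(Az)\le1$. For $i\ge0$, put

$$\theta_i=\Theta r^{-1/2}(1+\omega)^i,\qquad d_i=\lceil r(1+\omega)^{-2i}\rceil,$$

so that $\theta_i\ge\Theta/\sqrt{d_i}$. Entries of modulus below $\theta_0$ contribute at most $\Theta^pr^\nu$ to $\|z\|_p^p$. Let $m_i$ count the entries with modulus in $[\theta_i,\theta_{i+1})$. Each of them contributes at most $2\theta_i^p$.

If $d_i>b$, then (2.11), applied to $z$ and $-z$, gives $m_i\le24(i+1)r(1+\omega)^{-2i}$. These indices $i$ contribute at most $Cr^\nu$ in total.

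If $d_i\le b$, then (2.10) gives $m_i\le\min\{2b,\|z\|_2^2\theta_i^{-2}\}$. Splitting the sum at $\theta_i=\|z\|_2/\sqrt b$ gives two geometric series, whose total is at most $Cb^\nu\|z\|_2^p$.

By homogeneity, every $z$ supported in $T$ therefore satisfies

$$\|z\|_p^p\le C_1\big(r^\nu\varphi(Az)+b^\nu\|z\|_2^p\big).$$

Here $C_1$ depends only on $p,\omega,\Theta$, and so not on $\tau$.

Apply this to $z=v_T$. Using $w=-v_{T^c}$ in the definition of $\varphi$, and then (2.2), we get

$$\|v_T\|_p^p\le C_1r^\nu\big(\|Av\|_p^p+2h^{-\nu}\|v_{T^c}\|_p^p\big)+C_0C_1b^\nu\|Av\|_p^p+C_0C_1\tau^\nu\|v\|_p^p .$$

Choose $\tau$ so that $C_0C_1\tau^\nu\le1/2$. Add $\|v_{T^c}\|_p^p$ to both sides and absorb the last term. Since $h\ge cs$ and $b\le s\le r$, this proves (2.7). Substituting (2.7) in (2.2) proves (2.8). $\square$

### 2.3. Recovery of partially compressible signals from noisy data

**Theorem 2.6.** *Suppose that $A\in R^{k\times N}$ satisfies $\delta_s\le\delta<1$, and let $r$ and $t\ge0$ be integers with*

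$$s\le r\le cs\log(N/s),\qquad rt\le cs^2.\tag{2.12}$$

*Then the following holds for all but a fraction $Ce^{-cs}$ of the sets $T$ of size $r$. The matrix $A$ has the $p$-NSP of order $t$ relative to $T$. Moreover, for all $\bar x$ and $y$ with $\|A\bar x-y\|_2\le\epsilon$, every solution $x^*$ of (1.1) obeys*

$$\|x^*-\bar x\|_p^p\le Cr^\nu\mathcal E,\qquad\|x^*-\bar x\|_2^p\le C(r/s)^\nu\mathcal E,$$

*where $\mathcal E=k^\nu\epsilon^p+s^{-\nu}\sigma_t(\bar x_{T^c})_p^p$.*

**Proof.** Take $T$ as in Theorem 2.5, and write $\Delta(v)=\|Av\|_p^p+s^{-\nu}\|v_{T^c}\|_p^p$. For $|S|\le t$, Hölder's inequality, (2.8) and (2.12) give

$$s^{-\nu}\|v_S\|_p^p\le(t/s)^\nu\|v\|_2^p\le C(rt/s^2)^\nu\Delta(v)\le\Delta(v)/4.\tag{2.13}$$

If $v\in\mathcal N(A)\setminus\{0\}$, then $v_{T^c}\ne0$ by (2.7), and (2.13) reads $\|v_S\|_p^p\le\|v_{T^c}\|_p^p/4$. This proves the null space property.

Now let $v=x^*-\bar x$, and let $S\subset T^c$ index the $t$ largest entries of $\bar x_{T^c}$ in modulus. The inequality $\|x^*_{T^c}\|_p^p\le\|\bar x_{T^c}\|_p^p$ and subadditivity imply

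$$\|v_{T^c}\|_p^p\le2\|v_S\|_p^p+2\sigma_t(\bar x_{T^c})_p^p .$$

Also $\|Av\|_p^p\le k^\nu(2\epsilon)^p$. By (2.13), we get $\Delta(v)\le2\mathcal E+\Delta(v)/2$, so $\Delta(v)\le4\mathcal E$. The error bounds follow from (2.7) and (2.8). $\square$

**Remark 2.7.** Suppose instead that $A$ has the classical RIP of order $s$ with constant $\delta\in(0,1)$. By (G), there is a matrix $B$ for which $\|By\|_p^p/\|y\|_2^p$ is arbitrarily close to one, uniformly over nonzero $y\in R^k$. Then $BA$ satisfies $\delta_s\le\delta$. Hence Theorem 2.5 holds for $A$ with $\|Av\|_2^p$ in place of $\|Av\|_p^p$, and Theorem 2.6 holds without the factor $k^\nu$.

## 3. Sharpness of the Condition

In this section, we show that neither upper bound in (2.12) can be improved by more than a constant factor. The construction perturbs the columns of a Gaussian matrix by small pieces of the image of one $t$-sparse vector. Any $s$ of these pieces have little effect, but a random dense block contains enough of them to reproduce that image.

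**Theorem 3.1.** *Let $0<\delta<1$, $N\ge Cs$, $1\le t\le N/4$ and $1\le r\le N$. There is a matrix $A\in R^{k\times N}$ with $k\le Cs\log(N/s)$ and $\delta_s\le\delta$ such that the fraction of $r$-sets $T$ relative to which $A$ has the $p$-NSP of order $t$ is at most*

$$C\Big(\frac{s^2}{rt}\Big)^{1-p/2}+\frac rN.\tag{3.1}$$

*If $r>k$, the property fails for every $T$, even at order zero.*

**Proof.** Let $k=\lceil C_2s\log(eN/s)\rceil$, where $C_2=C_2(p,\delta)$ is large. Since $N\ge Cs$, we may assume $k\le N/4$. Let $G$ be the Gaussian matrix of (G). If $r>k$, any realization with $\delta_s\le\delta$ will do, because any $r$ columns are dependent. So assume $r\le k$.

Let $\mu_p$ be the $p$-th absolute moment of a standard Gaussian variable, and define $\rho$ and $\lambda$ by

$$\rho^p=k^{-\nu}/\mu_p,\qquad\lambda^p=\delta s^{-\nu}/2 .$$

Then $\mathbb E\|Gx\|_2^2=\rho^2\|x\|_2^2$, and $\lambda\ge6\rho$ for large $C_2$.

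*Step 1: A tree of columns.* Choose $n=4^D$ with $r/4<n\le r$. Consider the complete tree with $n$ leaves in which each internal node has four children. Leaves have height zero. Assign to each node of height $l$ its own set of $2^l\lfloor N/(4n)\rfloor$ column indices. This uses at most $N/2$ indices. Among the others, choose disjoint sets $H$ and $J$ with $|H|=t$ and $|J|=k$. Define

$$\theta_l^p=\frac{6\cdot4^l\,t^{p/2}}{\mu_pn\lambda^p},\qquad0\le l\le D.$$

Call a node present if $T$ contains one of its indices. A node of height $l$ owns at least $2^lN/(8r)$ indices, so it is absent with probability at most $\exp(-2^l/8)$.

Starting from the root, replace a node by its four children whenever all four are present, and stop at that node otherwise. The terminal nodes partition the leaves. All of them are present, unless the root is terminal and absent. For each terminal node of height $l$, select one of its indices $j$, in $T$ if possible, and put $z_j=-\theta_l$. Let the other entries of $z=z(T)$ be zero. Note that $z$ does not depend on $G$.

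A terminal node of positive height has an absent child. Therefore

$$\mathbb E_T\|z\|_2^2\le n\theta_0^2\Big(1+\sum_{l\ge1}4^{2l/p}\,4^{1-l}e^{-2^l/16}\Big)\le Cn\theta_0^2 .$$

Also, $\mathbb E_T\|z_{T^c}\|_p^p\le\theta_D^pe^{-\sqrt n/8}$. By Jensen's inequality and the definition of $\theta_l$,

$$\mathbb E_T\big(\|z\|_2^p+\|z_{T^c}\|_p^p\big)\le Ct^{p/2}(s/r)^\nu.\tag{3.2}$$

*Step 2: The matrix.* Fix a realization of $G$ such that

$$\delta_s(G)\le\frac\delta2,\quad\|G_J\|_2\le3\rho,\quad\|G1_H\|_2\le2\rho\sqrt t,\quad\mathbb E_T\|Gz\|_2^p\le4\rho^p\,\mathbb E_T\|z\|_2^p.\tag{3.3}$$

The first two conditions each fail with probability at most $0.1$, by (G) and the standard norm bound for a square Gaussian matrix [7, Chapter 9]. The last two each fail with probability at most $1/4$, by Markov's inequality. So such a realization exists.

Put $g=G1_H$. Since $\|g\|_1\le2\rho\sqrt{tk}$, we can write $g$ as a sum of at most $2k$ one-sparse vectors with entries of modulus at most $2\rho\sqrt{t/k}$. Distribute these among the leaves, at most $3k/n$ to each. For a node $I$ of height $l$, let $g^I$ be the sum of the vectors at the leaves below $I$. Then

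$$\|g^I\|_p^p\le4^l\,\frac{3k}n\big(2\rho\sqrt{t/k}\big)^p\le\lambda^p\theta_l^p .$$

Define a $k\times N$ matrix $F$ as follows. Each column assigned to a node $I$ of height $l$ equals $g^I/\theta_l$. The submatrix $F_J$ is $\lambda$ times the identity, and all other columns are zero. Put $A=G+F$.

Every column of $F$ has $l_p$ quasinorm at most $\lambda$. So for $s$-sparse $x$,

$$\|Fx\|_p^p\le\lambda^p\|x\|_p^p\le\frac\delta2\|x\|_2^p,$$

and $\delta_s(A)\le\delta$.

*Step 3: A null vector.* The terminal nodes partition the leaves, so $Fz=-g$ and $A(1_H+z)=Gz$. By (3.3) and $\lambda\ge6\rho$, the matrix $A_J$ is invertible with $\|A_J^{-1}\|_2\le2/\lambda$. Let $w$ be supported in $J$ with $Aw=-Gz$. Then

$$v=1_H+z+w\in\mathcal N(A)\setminus\{0\},\qquad\|w\|_p^p\le k^\nu(2/\lambda)^p\|Gz\|_2^p .$$

From (3.2) and (3.3), we obtain

$$\mathbb E_T\big(\|z_{T^c}\|_p^p+\|w\|_p^p\big)\le Ct^{p/2}(s^2/r)^\nu.\tag{3.4}$$

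If $A$ has the $p$-NSP of order $t$ relative to $T$, then the choice $S=H\setminus T$ gives

$$t<|H\cap T|+\|z_{T^c}\|_p^p+\|w\|_p^p .$$

Since $\mathbb E_T|H\cap T|=tr/N$, Markov's inequality and (3.4) give (3.1). $\square$

**Corollary 3.2.** *Fix $0<\delta<1$. Let $t^*$ be the largest $t$ such that every matrix with $N$ columns and $\delta_s\le\delta$ has the $p$-NSP of order $t$ relative to at least half of the $r$-sets. If $s\ge C$ and $s\le r\le cs\log(N/s)$, then*

$$\lfloor cs^2/r\rfloor\le t^*\le Cs^2/r .$$

**Proof.** The lower bound is Theorem 2.6. For the upper bound, take $t=\lceil Cs^2/r\rceil$ with $C$ so large that the first term in (3.1) is below $1/4$. For small $c$, the hypothesis makes $N/s$ large enough that Theorem 3.1 applies and $r/N\le1/4$. $\square$

For $l_1$ minimization, the same limit applies under the classical RIP. Together with Remark 2.7, this extends Corollary 3.2 to the setting of [1, 11, 18].

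**Proposition 3.3.** *For $p=1$, Theorem 3.1 remains true if the condition $\delta_s\le\delta$ is replaced by the classical RIP of order $s$ with constant $\delta$.*

**Proof.** Take $k$ as before, assume again that $r\le k$, and let $G$ have independent centered Gaussian entries of variance $1/k$. Partition $[N]$ into $H,J,W$ with $|H|=t$ and $|J|=\lfloor N/4\rfloor\ge2k$.

With probability at least $1-Ce^{-ck}$, the matrix $G$ has the RIP with constant $\delta/2$, and $G_J$ has the $l_1$ quotient property [7, Chapters 9 and 11]. The latter says that every $u\in R^k$ equals $G_Jw$ for some $w$ with

$$\|w\|_1\le C\sqrt{k/\log(e|J|/k)}\,\|u\|_2\le C\sqrt s\,\|u\|_2 .$$

Put $\theta=20\sqrt{st}/\delta$. If $|T\cap W|\ge r/4$, let $z=-\theta1_{T\cap W}/|T\cap W|$. Otherwise, let $z$ have a single nonzero entry $-\theta$, located in $W$. Since $|W|\ge N/2$, the second case has probability at most $e^{-r/8}$ by Hoeffding's inequality. Thus (3.2) holds with $p=1$. Fix $G$ with the two properties above and the last two conditions of (3.3), with $\rho=1$.

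Form $A$ by adding $G1_H/\theta$ to each column indexed by $W$. This changes the image of an $s$-sparse $x$ by at most $(\delta/10)\|x\|_2$ in Euclidean norm, so $A$ has the required RIP. Again $A(1_H+z)=Gz$. The quotient property supplies $w$ supported in $J$ with $Aw=-Gz$, and (3.4) holds. The proof ends as before. $\square$

A suitable $p$-RIP condition implies the $p$-NSP [19, Theorem 2.5]. The next result shows that Theorem 2.6 cannot be deduced from the $p$-NSP, even with an arbitrarily small null space constant.

**Proposition 3.4.** *For $0<\gamma<1$ there is $C=C(p,\gamma)$ with the following property. If $N\ge Cs$ and $1\le r\le N$, there is a matrix $A'$ with $N$ columns such that*

$$\|u_S\|_p^p\le\gamma\|u_{S^c}\|_p^p\quad\text{for all }u\in\mathcal N(A')\text{ and }|S|\le s,$$

*but $A'$ has the $p$-NSP of order one relative to at most a fraction $C(s/r)^\nu+r/N$ of the $r$-sets.*

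**Proof.** Take the matrix $A$ of Theorem 3.1 with $t=1$, $\delta=1/2$ and order $s'=\lceil(4C_0/\gamma)^{1/\nu}s\rceil$. Write $H=\{j\}$; if $r>k$, take any $j$. Obtain $A'$ by dividing column $j$ by $s^{\nu/p}$.

Each $u\in\mathcal N(A')$ arises from some $\tilde u\in\mathcal N(A)$ by multiplying entry $j$ by $s^{\nu/p}$. For $|S|\le s$, inequality (2.2) gives

$$\|u_S\|_p^p\le2s^\nu\|\tilde u\|_2^p\le2C_0(s/s')^\nu\|\tilde u\|_p^p\le\frac\gamma2\|u\|_p^p .$$

This proves the first assertion. The second is trivial if $r>k$. Otherwise, $s^{\nu/p}1_H+z+w$ lies in $\mathcal N(A')$. It violates the property of order one unless $j\in T$ or $\|z_{T^c}\|_p^p+\|w\|_p^p>s^\nu$. By (3.4), with $s'$ in place of $s$, these events have total probability at most $r/N+C(s/r)^\nu$. $\square$

A different gap between the NSP and the RIP, based on robustness to noise, was found by Cahill et al. [4].

**Remark 3.5.** The exceptional blocks in Theorem 2.6 cannot be removed. Fix $T$ with $2s/\delta\le r\le N-s$. Put $u=1_T/\sqrt r$, and take $G$ with $\delta_{r+s}(G)\le\delta/2$. Since $\langle u,x\rangle^2\le(s/r)\|x\|_2^2$ for $s$-sparse $x$, the matrix $G(I-uu^{\top})$ has $\delta_s\le\delta$, while its columns in $T$ are dependent.

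Thus, under the $p$-RIP of order $s$ alone, a guarantee for every block requires $r=O(s)$. For most blocks, Theorem 2.6 reaches the optimal size $cs\log(N/s)$. Compared with [19, Theorem 3.5], it needs no hypothesis on the projected matrix, and its error bound for the dense block involves neither $\|A_{T^c}\|_2$ nor $\|A_T^\dagger\|_2$. Our constants are not optimized, and the range (2.12) is nonempty only when $N/s$ exceeds a constant depending on $p$ and $\delta$.

## References

[1] A. S. Bandeira, K. Scheinberg and L. N. Vicente, On partial sparse recovery, arXiv:1304.2809.

[2] H. Bi, L. Kong and N. Xiu, Restricted $p$-isometry properties of partially sparse signal recovery, *Discrete Dynamics in Nature and Society* (2013), Article ID 692169.

[3] S. G. Bobkov and G. P. Chistyakov, Bounds on the maximum of the density for sums of independent random variables, *Journal of Mathematical Sciences* 199 (2014), 100-106.

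[4] J. Cahill, X. Chen and R. Wang, The gap between the null space property and the restricted isometry property, *Linear Algebra and its Applications* 501 (2016), 363-375.

[5] R. Chartrand and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, *Inverse Problems* 24 (2008), 035020.

[6] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $l_p$-balls for $0<p\le1$, *Journal of Complexity* 26 (2010), 629-640.

[7] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[8] M. P. Friedlander, H. Mansour, R. Saab and Ö. Yılmaz, Recovering compressively sampled signals using partial support information, *IEEE Transactions on Information Theory* 58 (2012), 1122-1134.

[9] H. Ge, W. Chen and M. K. Ng, New RIP bounds for recovery of sparse signals with partial support information via weighted $l_p$-minimization, *IEEE Transactions on Information Theory* 66 (2020), doi:10.1109/TIT.2020.2966436.

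[10] P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, *Journal of the ACM* 53 (2006), 307-323.

[11] L. Jacques, A short note on compressed sensing with partially known signal support, *Signal Processing* 90 (2010), 3308-3312.

[12] N. J. Kalton and A. E. Litvak, Quotients of finite-dimensional quasi-normed spaces, arXiv:math/0104120.

[13] G. Pope, A. Bracher and C. Studer, Probabilistic recovery guarantees for sparsely corrupted signals, *IEEE Transactions on Information Theory* 59 (2013), 3104-3116.

[14] N. Sauer, On the density of families of sets, *Journal of Combinatorial Theory, Series A* 13 (1972), 145-147.

[15] Y. Shen and S. Li, Restricted $p$-isometry property and its application for nonconvex compressive sensing, *Advances in Computational Mathematics* 37 (2012), 441-452.

[16] J. A. Tropp, On the conditioning of random subdictionaries, *Applied and Computational Harmonic Analysis* 25 (2008), 1-24.

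[17] V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and its Applications* 16 (1971), 264-280.

[18] N. Vaswani and W. Lu, Modified-CS: Modifying compressive sensing for problems with partially known support, *IEEE Transactions on Signal Processing* 58 (2010), 4595-4607.

[19] F. Wu, D. Li and J. Cao, $p$-RIP condition for signal recovery via $l_p$ minimization, 2017.
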